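\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\title{On Computing and Auditing the Distance from Multicalibration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\A}{\mathcal{A}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\1}[1]{\mathbf{1}[#1]}
\newcommand{\dMC}{\mathsf{dMC}}
\newcommand{\smMC}{\mathsf{smMC}}
\newcommand{\cutMC}{\mathsf{cutMC}}
\newcommand{\poly}{\mathrm{poly}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{question}{Question}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}

\begin{document}
\maketitle

\begin{abstract}
The \emph{distance from multicalibration} of a predictor is the smallest expected change to its predictions that makes it perfectly calibrated on each of $k$ overlapping groups. Derhake, Devic, Hansen, Liu and Sharan showed that this distance cannot be audited from samples when the domain is discrete and the modified predictor must be deterministic. We determine when it can be audited if the modified predictor may be randomized, or if the features are continuous.

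The answer is governed by the \emph{circuit imbalance} $\Gamma$ of the group membership matrix. An estimable smooth error $s$ places the distance between $s/2$ and $5\Gamma\sqrt{s}$, and polynomially many samples suffice for auditing if and only if $\Gamma$ is polynomial in $k$. Groups defined by two categorical attributes are therefore easy to audit, while three attributes require exponentially many samples. For $k$ arbitrary groups and constant accuracy, the sample complexity is $k^{(1+o(1))k}$, which far exceeds the number of intersections of the groups.

The difficulty is statistical. Given an explicit distribution, we find a perfectly multicalibrated randomized predictor whose distance is within $\eps$ of optimal, in time polynomial in the input size and $1/\eps$.
\end{abstract}

\section{Introduction}
We consider binary prediction on a population with $k$ possibly overlapping groups. An individual has features $X\in\X$ and a label $Y\in\{0,1\}$, and we write $p(x)=\E[Y\mid X=x]$. The \emph{pattern} $A=\tau(X)\in\{0,1\}^k$ lists the groups that contain the individual. A \emph{randomized predictor} is a random variable $G\in[0,1]$ that is conditionally independent of $Y$ given $X$. It is \emph{perfectly multicalibrated}~\cite{HKRR18} if it is calibrated within every group, that is, if
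\[
    \E[A\,(Y-G)\mid G]=0 .
\]

A trained predictor $F=f(X)$ will rarely meet this condition exactly, so we need to measure by how much it fails. For a single group, B\l{}asiok, Gopalan, Hu and Nakkiran~\cite{BGHN23} took as ground truth the $L_1$ distance to the nearest calibrated predictor, and showed that samples determine it up to a quadratic gap. The corresponding quantity for several groups is the \emph{distance from multicalibration}
\[
    \dMC(f)=\inf\bigl\{\E|F-G| : G\text{ is a perfectly multicalibrated randomized predictor}\bigr\}.
\]
A bound on $\dMC(f)$ says more than separate bounds for the groups, because it promises a single small correction that works for all of them.

Derhake, Devic, Hansen, Liu and Sharan~\cite{DDHLS25} studied this distance with $G$ restricted to be deterministic. They showed that it is then discontinuous in $p$, and hence cannot be audited. Their obstruction can be seen on three equally likely points, with groups $\{1,2\}$ and $\{2,3\}$, label means $(0.8,\,0.2,\,0.8+\delta)$, and $f\equiv1/2$. At $\delta=0$ the distance is zero. For $\delta>0$ the only deterministic multicalibrated predictor is $p$ itself, at distance at least $0.3$. They therefore proposed a different target, namely calibration on all intersections of the groups.

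This obstruction comes from the indivisibility of the points. A randomized predictor can move a small fraction of the third point to $0.8+\delta$, at a cost of $\delta/3$. A deterministic predictor can do the same if the features are continuous. In these settings the two basic questions about the distance have, to our knowledge, remained open.

\begin{question}\label{q:compute}
Given the distribution, can we efficiently approximate $\dMC(f)$ and find a nearly closest perfectly multicalibrated predictor?
\end{question}

\begin{question}\label{q:audit}
For which families of groups can $\dMC(f)$ be audited from samples, and how many samples does it take?
\end{question}

\subsection{Overview of Our Results}

\paragraph{An approximation scheme.} The answer to Question~\ref{q:compute} is positive for every family of groups.

\begin{theorem}\label{thm:compute}
Suppose that $\X$ is finite, and that the law of $X$ and the maps $p$, $\tau$, $f$ are given explicitly, with rational values. For any $\eps\in(0,1)$, one can compute a perfectly multicalibrated randomized predictor $G$ with $\E|F-G|\le\dMC(f)+\eps$ in time polynomial in the input size and $1/\eps$.
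\end{theorem}

Randomization matters here. With only two groups, the deterministic distance is NP-hard to approximate within a small additive constant (Proposition~\ref{prop:np}).

\paragraph{Estimable proxies via circuit imbalance.} We describe a family of groups by the nonempty set $\A\subseteq\{0,1\}^k\setminus\{0\}$ of patterns that can occur. (Individuals outside all groups impose no constraint, so we exclude them.)

\begin{definition}[Circuit imbalance]
A \emph{circuit} of $\A$ is a list of patterns $a_1,\dots,a_s\in\A$, with repetition allowed, together with a vector $z\in\R^s$ that has no zero entry, such that the linear dependencies among $a_1,\dots,a_s$ are exactly the multiples of $z$. Since patterns are nonzero and nonnegative, $z$ has entries of both signs. Let $z_+$ and $z_-$ be the smallest absolute values among its positive and its negative entries, respectively. With maxima taken over all circuits, define
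\[
    \Gamma=\max\frac{\|z\|_1}{\min\{z_+,z_-\}},
    \qquad
    \Lambda=\max\frac{\|z\|_1^2}{z_+\,z_-}.
\]
\end{definition}

Two copies of one pattern form a circuit, so $2\le\Gamma\le\Lambda\le\Gamma^2$. Our structural result compares the distance with two measures defined in Section~\ref{sec:prelim}: the smooth error $\smMC$ and the cutoff error $\cutMC$. Both can be estimated to within $\eta$ from $O(k/\eta^2)$ samples.

\begin{theorem}\label{thm:structure}
For every instance with patterns in $\A$:
\begin{itemize}
    \item $\frac12\,\smMC(f)\le\dMC(f)\le5\,\Gamma\sqrt{\smMC(f)}$.
    \item For each $\alpha\in(0,1/4]$, we have $\dMC(f)\le4\alpha+\Gamma B\cdot\cutMC(f)$, where $B=O\bigl(|\A|\,\alpha^{-2}\log^3(\Gamma|\A|/\alpha)\bigr)$.
\end{itemize}
\end{theorem}

\paragraph{Upper and lower bounds for auditing.} An \emph{$(\eta,\eps)$-auditor} for $\A$ knows $\tau$, $f$ and the law of $X$, and receives $n$ independent copies of $(X,Y)$. On every instance with patterns in $\A$, it must accept with probability at least $2/3$ if $\dMC(f)\le\eta$, and reject with probability at least $2/3$ if $\dMC(f)\ge\eps$. The sample size $n$ may depend only on $\A$, $\eta$ and $\eps$. We call $\eta$ the \emph{tolerance}.

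\begin{theorem}\label{thm:upper}
For every $\A$ and $\eps\in(0,1)$, there are:
\begin{itemize}
    \item an $\bigl(\eps^2/(100\Gamma^2),\,\eps\bigr)$-auditor that uses $O(k\Gamma^4/\eps^4)$ samples;
    \item a $(0,\eps)$-auditor that uses $\Gamma^2\cdot\poly(k,|\A|,1/\eps)$ samples.
\end{itemize}
Both look only at the sampled triples $(A,F,Y)$.
\end{theorem}

The imbalance also limits every auditor, for every family of groups.

\begin{theorem}\label{thm:lower}
For every $\A$ and $\eps\in(0,1/32]$:
\begin{itemize}
    \item every $(0,\eps)$-auditor uses $\Omega(\Lambda/\eps^2)$ samples;
    \item there is no $(100\eps^2/\Lambda,\,\eps)$-auditor, whatever the sample size.
\end{itemize}
\end{theorem}

Theorems \ref{thm:structure}--\ref{thm:lower} also hold for the deterministic distance over instances in which the law of $X$ is atomless (Appendix~\ref{app:det}).

\paragraph{Which families can be audited?} It remains to evaluate the imbalance. By a categorical attribute we mean a partition of the population into groups.

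\begin{proposition}\label{prop:values}
Every family of $k$ groups has $\Gamma\le(k+1)k^{k/2}$. Moreover:
\begin{itemize}
    \item[(a)] If the matrix with column set $\A$ is totally unimodular, then $\Gamma\le k+1$. This covers two categorical attributes, and intervals of one numerical attribute.
    \item[(b)] For three attributes with $d\ge2$ values each and all combinations allowed, $\Gamma\ge2^{\lfloor d/2\rfloor}$.
    \item[(c)] For $\A=\{0,1\}^k\setminus\{0\}$, we have $\Lambda\ge k^k\,2^{-O(k)}$.
\end{itemize}
\end{proposition}

Combining this with Theorems \ref{thm:upper} and~\ref{thm:lower} answers Question~\ref{q:audit}.

\begin{corollary}
A class of group families has $(0,\eps)$-auditors with $\poly(k,1/\eps)$ samples if and only if $\Gamma\le\poly(k)$ on the class. For $k$ arbitrary groups and $\eps\le1/32$, the best achievable tolerance is $\eps^2k^{-k}2^{\pm O(k)}$. For each fixed such $\eps$, the sample complexity of $(0,\eps)$-auditing is $k^k2^{\pm O(k)}$.
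\end{corollary}

\subsection{Related Work}

\paragraph{Distance from calibration.} For one group, the quadratic relation between the distance and the smooth calibration error of~\cite{KF08} is due to~\cite{BGHN23}. They proved it optimal by comparing noisy labels with deterministic labels that look noisy, a device we reuse in the second part of Theorem~\ref{thm:lower}. Fast tests for calibration appear in~\cite{HJTY24}. The computation of the distance for one group is studied in~\cite{QZ24,Qiao26}. We use two techniques found in the rounding arguments of Qiao and Zheng~\cite{QZ24}: consolidating the values of a randomized predictor one gap at a time, and sending leftover mass to a value at which it is calibrated by itself.

\paragraph{Multicalibration.} The closest work is~\cite{DDHLS25}, discussed above. An online distance from multicalibration was introduced in~\cite{DHIPT24}. Most other work measures the violation of the multicalibration constraints; see~\cite{CLNR26} for the sample complexity of learning in that sense. Our two proxies are variants of known measures of this kind. The smooth error combines the Lipschitz weights of~\cite{KF08,GKSZ22} with a choice of group that depends on the prediction, as in~\cite{GKR23}. The cutoff error is a multigroup form of the measure in~\cite{RSBRW25}.

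\paragraph{Circuit imbalance.} Circuit imbalances are standard condition numbers in linear programming; see the survey~\cite{ENV22}. Lemma~\ref{lem:proximity} is a Hoffman-type proximity bound of the kind developed there, and we prove the form that we need. The ill-conditioned matrices behind Proposition~\ref{prop:values}(c) are those of Alon and V\~u~\cite{AV97}.

\subsection{Organization of the Paper}
Section~\ref{sec:prelim} defines the two proxies. Section~\ref{sec:overview} explains the ideas of the proofs, and Section~\ref{sec:discussion} lists the gaps that remain. Theorems \ref{thm:compute} and~\ref{thm:structure} are proved in Section~\ref{sec:approx}, Theorem~\ref{thm:upper} in Section~\ref{sec:upper}, and Theorem~\ref{thm:lower} in Section~\ref{sec:lower}. The appendices prove Proposition~\ref{prop:values} and treat deterministic predictors.

\section{Preliminaries}\label{sec:prelim}
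An \emph{instance} consists of the law of $(X,Y)$ and the measurable maps $\tau:\X\to\A$ and $f:\X\to[0,1]$. From now on, ``multicalibrated'' means perfectly multicalibrated. All implied constants are universal.

\paragraph{Norms.} On $V=\mathrm{span}(\A)$ we use the norm $\|w\|_{\A}=\max_{a\in\A}|\langle w,a\rangle|$. Its dual has unit ball $\mathrm{conv}(\pm\A)$, so
\[
    \|\mu\|_*=\max_{\|w\|_{\A}\le1}\langle w,\mu\rangle
    =\min\Bigl\{\|e\|_1: e\in\R^{\A},\ \sum_a e_a\,a=\mu\Bigr\}.
\]
In particular, $\|a\|_*\le1$ for each $a\in\A$.

\paragraph{Smooth and cutoff errors.} Call $w:[0,1]\to V$ \emph{admissible} if $\|w(v)\|_{\A}\le1$ and $\|w(v)-w(v')\|_{\A}\le|v-v'|$ for all $v,v'$. With $w$ ranging over admissible maps and $I$ over intervals, define
\[
    \smMC(f)=\sup_w\E\bigl[\langle w(F),A\rangle(Y-F)\bigr],
    \qquad
    \cutMC(f)=\sup_I\bigl\|\E\bigl[A\,(Y-F)\1{F\in I}\bigr]\bigr\|_* .
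\]

\paragraph{The kernel.} Let $\K=\{u\in\R^{\A}:\sum_a u_a\,a=0\}$. We say that $z$ \emph{conforms} to $u$ if $z_au_a>0$ whenever $z_a\ne0$. We use the standard fact that every $u\in\K$ is a sum of circuit vectors in $\K$, each conforming to $u$~\cite{Rock69}. We write $\theta\circ r$ for the entrywise product.

\section{Proof Overview}\label{sec:overview}
If a population of mass $m$ and mean label $\bar p$ receives the prediction $v$, its \emph{residual} is $m(\bar p-v)$. Multicalibration says that, at each value $v$, the vector of residuals of the different patterns lies in $\K$.

\subsection{Approximation Guarantees}
With one group, a set of individuals is calibrated by predicting its mean label. With overlapping groups no single value will usually work. We instead \emph{release} a random fraction of each pattern, by predicting that pattern's own mean label. Released mass has zero residual, and the cost of releasing it equals the amount of residual removed. The task is thus to shrink the residual vector entrywise until it lies in $\K$. The imbalance $\Gamma$ bounds the cost of this relative to the $\ell_1$ distance from $\K$. Applied to bins of equal width, this gives the first part of Theorem~\ref{thm:structure}.

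The error caused by binning is also amplified by $\Gamma$, so this argument needs about $\Gamma/\eps$ bins. That is too many for the sharp sample complexity. To use fewer, we preserve the residual of each pattern when we merge a bin. If the pattern's mean label is far from the bin, a slight reweighting does this. Otherwise we borrow a little mass of the same pattern from another bin. At each scale only a few bins lack a suitable donor, and only these are subdivided.

Theorem~\ref{thm:compute} rests on a related reweighting. It rounds predictions to a grid while multiplying all residuals by the same factor. Since $\K$ is a subspace, no error arises that $\Gamma$ could amplify.

\subsection{Lower Bounds}
Take an instance supported on one circuit $z$. At every value, the residual vector of a multicalibrated predictor must be a multiple of $z$. If two points with opposite signs in $z$ have the same mean label, their residuals can never have opposite signs. The multiple is then always zero, and the only multicalibrated predictor is $p$. We choose these two points to carry the smallest coefficients. A tiny change in one label mean then takes $f$ from multicalibrated to far from multicalibrated.

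\section{Discussion and Open Problems}\label{sec:discussion}

\paragraph{Do separate audits of the groups suffice?} We may always add the unit vectors to $\A$, which preserves total unimodularity. Each coordinate of an admissible $w$ is then bounded by $1$ and $1$-Lipschitz, so $\smMC$ is at most the sum of the smooth calibration errors of the groups. Hence, for totally unimodular families, separate audits certify a small joint correction with a loss that is polynomial in $k$. For three attributes, Theorem~\ref{thm:lower} shows that an exponential loss is unavoidable.

\paragraph{A stronger property can be easier to audit.} If we replace the groups by their $|\A|$ disjoint atoms, then $\Gamma=2$, and $O(|\A|/\eps^4)$ samples suffice. For three attributes this is polynomial in $d$, while the original $3d$ groups require $2^{\Omega(d)}$ samples. This gives a quantitative reason to prefer the intersectional target of~\cite{DDHLS25} when $\Gamma$ is large.

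\paragraph{Sharper bounds.} Our bounds match up to $2^{O(k)}$ in the worst case, but only up to a polynomial for an individual family. For example, the best tolerance lies between $\Omega(\eps^2/\Gamma^2)$ and $O(\eps^2/\Lambda)$. We also do not determine the exponent of $\eps$ in the sample complexity, or whether a single auditor attains both the best tolerance and the best sample size.

\section{Proof of the Approximation Guarantees}\label{sec:approx}

\subsection{Rounding to a Grid}

\begin{proof}[Proof of Theorem~\ref{thm:compute}]
Let $N=\lceil4/\eps\rceil$ and $P=\{0,1\}\cup\{p(x):x\in\X\}$. Divide each gap between consecutive points of $P$ into $2N$ equal parts, and let $U\supseteq P$ be the resulting grid. It has $O(N|\X|)$ points. The algorithm solves the linear program that minimizes $\sum_{x,v}\Pr[X=x]\,q(x,v)\,|f(x)-v|$ over $q:\X\times U\to\R_{\ge0}$, subject to
\[
    \sum_{v}q(x,v)=1\quad(x\in\X),
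    \qquad
    \sum_x\Pr[X=x]\,q(x,v)\,(p(x)-v)\,\tau(x)=0\quad(v\in U).
\]
Its feasible points are the multicalibrated predictors with values in $U$. It therefore suffices to turn any multicalibrated $G$ into such a predictor $G'$ with $\E|G-G'|\le4/N$.

\paragraph{The rounding.} For $v\in P$, put $\pi(v)=v$. For $v$ inside a gap, let $\pi(v)$ be the first grid point on the way from $v$ to the midpoint of that gap. Put $c=N/(N+1)$. We claim that, whenever $p(x)\ne v$,
\[
    \kappa(x,v):=c\cdot\frac{p(x)-v}{p(x)-\pi(v)}\in[0,1].
\]
This is clear for $v\in P$. Otherwise $v$ and $\pi(v)$ lie in the same open gap, of length $\ell$ say, and $p(x)$ lies outside it, so the ratio is positive. If the rounding moves away from $p(x)$, the ratio is at most $1$. If it moves toward $p(x)$, then $|p(x)-\pi(v)|\ge\ell/2$ and $|v-\pi(v)|\le\ell/(2N)$, so the ratio is at most $1+1/N=1/c$.

If $G=p(X)$, let $G'=G$. Otherwise let $G'=\pi(G)$ with probability $\kappa(X,G)$, and $G'=p(X)$ with the remaining probability.

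\paragraph{$G'$ is multicalibrated.} The output $p(X)$ contributes no residual. Hence, for each $u\in U$,
\[
    \E\bigl[A\,(Y-G')\1{G'=u}\bigr]=c\cdot\E\bigl[A\,(p(X)-G)\1{\pi(G)=u}\bigr]=0 .
\]

\paragraph{The cost.} Condition on $X=x$ and $G=v\ne p(x)$. Put $d=|p(x)-v|$ and $d'=|p(x)-\pi(v)|$. Then $d/d'\le2$ and $|d-d'|\le1/(2N)$. The expected value of $|G-G'|$ is therefore at most
\[
    \frac1{2N}+(1-\kappa(x,v))\,d=\frac1{2N}+\frac d{d'}(d'-cd)
    \le\frac1{2N}+2\Bigl(\frac1{2N}+\frac1{N+1}\Bigr)\le\frac4N.\qedhere
\]
\end{proof}

\subsection{Shrinking Residuals into the Kernel}

\begin{lemma}\label{lem:proximity}
For every $r\in\R^{\A}$, there is $\theta\in[0,1]^{\A}$ such that $\theta\circ r\in\K$ and
\[
    \sum_a(1-\theta_a)|r_a|\le\Gamma\,\Bigl\|\sum_a r_a\,a\Bigr\|_* .
\]
\end{lemma}

\begin{proof}
Let $\theta$ minimize the left side over the compact set $\{\theta\in[0,1]^{\A}:\theta\circ r\in\K\}$, which contains $0$. Put $s=r-\theta\circ r$. No nonzero $z\in\K$ conforms to $s$, since adding a small positive multiple of $z$ to $\theta\circ r$ would give a better solution.

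We have $\sum_a s_a\,a=\sum_a r_a\,a$. Thus $s=u+e$ for some $u\in\K$ and some $e$ with $\|e\|_1=\|\sum_a r_a\,a\|_*$. Let $D=\{a:u_as_a\le0\}$, and write $u$ as a sum of circuit vectors that conform to $u$. Each such vector $z$ has a nonzero entry in $D$, as it would otherwise conform to $s$. Hence $\|z\|_1\le\Gamma\|z_D\|_1$, where the subscript denotes restriction to $D$. There is no cancellation in the sum, so $\|u\|_1\le\Gamma\|u_D\|_1$.

For $a\in D$ we have $|e_a|=|s_a|+|u_a|$, and for $a\notin D$ we have $|s_a|\le|e_a|+|u_a|$. It follows that $\|u_D\|_1\le\|e\|_1$ and
\[
    \|s\|_1\le\|e\|_1+\|u\|_1-\|u_D\|_1\le\|e\|_1+(\Gamma-1)\|u_D\|_1\le\Gamma\|e\|_1.\qedhere
\]
\end{proof}

The next lemma records why released mass can be ignored.

\begin{lemma}\label{lem:release}
Let $C$ be a finitely valued random variable that determines $A$ and is conditionally independent of $Y$ given $X$. Let $m_c$, $p_c$ and $a_c$ be the probability, mean label and pattern of the event $C=c$. Fix finitely many values $v_j\in[0,1]$. Given $C=c$, let $G$ use fresh randomness to output $v_j$ with probability $q_{cj}$, and to output $p_c$ with the remaining probability. If
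\[
    \sum_c q_{cj}\,m_c\,(p_c-v_j)\,a_c=0\qquad\text{for every }j,
\]
then $G$ is multicalibrated.
\end{lemma}

\begin{proof}
The vector $\E[A\,(Y-G)\1{G=v}]$ is the sum of the displayed expressions over all $j$ with $v_j=v$, plus multiples of $(p_c-v)\,a_c=0$ over all $c$ with $p_c=v$.
\end{proof}

\subsection{Approximation by the Smooth Error}

\begin{proof}[Proof of the first part of Theorem~\ref{thm:structure}]
Write $s=\smMC(f)\in[0,1]$. For admissible $w$, the map $v\mapsto\langle w(v),A\rangle(Y-v)$ is $2$-Lipschitz. Its expectation at any multicalibrated $G$ is zero. Hence $s\le2\,\E|F-G|$, which gives the lower bound.

\paragraph{Binning.} Fix an integer $N\ge1$. For $j=0,\dots,N$, let $v_j=j/N$ and $\psi_j(v)=\max\{0,1-N|v-v_j|\}$. Using fresh randomness, let $J=j$ with probability $\psi_j(F)$. Then $\E|F-v_J|\le1/(2N)$.

Let $\mu_j=\E[A\,(Y-F)\1{J=j}]$, and choose $w_j$ with $\|w_j\|_{\A}\le1$ and $\langle w_j,\mu_j\rangle=\|\mu_j\|_*$. The map $\frac1{2N}\sum_j\psi_j(\cdot)\,w_j$ is admissible, so $\sum_j\|\mu_j\|_*\le2Ns$.

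Let $m_{ja}$ and $p_{ja}$ be the probability and mean label of the event $(J,A)=(j,a)$, and put $r_{ja}=m_{ja}(p_{ja}-v_j)$. Since $\sum_a r_{ja}\,a=\mu_j+\E[A\,(F-v_j)\1{J=j}]$, we have
\[
    \sum_j\Bigl\|\sum_a r_{ja}\,a\Bigr\|_*\le2Ns+\frac1{2N}.
\]

\paragraph{Repair.} Apply Lemma~\ref{lem:proximity} to each vector $(r_{ja})_a$ to obtain numbers $\theta_{ja}$. Given $(J,A)=(j,a)$, let $G=v_j$ with probability $\theta_{ja}$, and $G=p_{ja}$ otherwise. By Lemma~\ref{lem:release}, $G$ is multicalibrated. Moreover, $\E|G-v_J|=\sum_{j,a}(1-\theta_{ja})|r_{ja}|$. Therefore
\[
    \dMC(f)\le\frac1{2N}+\Gamma\Bigl(2Ns+\frac1{2N}\Bigr)\le\Gamma\Bigl(\frac1N+2Ns\Bigr).
\]
If $s>0$, the choice $N=\lceil s^{-1/2}\rceil\le2s^{-1/2}$ gives $5\Gamma\sqrt s$. If $s=0$, let $N\to\infty$.
\end{proof}

\subsection{Approximation by the Cutoff Error}

\begin{proof}[Proof of the second part of Theorem~\ref{thm:structure}]
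Let $\Delta_0\in(\alpha^2/2,\alpha^2]$ and $\delta\in(\alpha^2/(2\Gamma),\alpha^2/\Gamma]$ be powers of two, so that $\delta<\Delta_0$. Put
\[
    L=\lceil\log_2(|\A|/\delta)\rceil+1,\qquad H=\lceil16L/\alpha^2\rceil,\qquad c=1-2\alpha .
\]
We use dyadic subintervals of $[0,1]$ with widths between $\delta$ and $\Delta_0$. They are open on the right, except at $1$. Let $v_I$ denote the left endpoint of $I$.

\paragraph{Three kinds of cells.} The \emph{cell} $(I,a)$ is the event that $F\in I$ and $A=a$. Let $m_{Ia}$ and $p_{Ia}$ be its probability and mean label. Its residuals with respect to $F$ and to $v_I$ are
\[
    r_{Ia}=\E\bigl[(Y-F)\1{F\in I,\,A=a}\bigr],
    \qquad
    \rho_{Ia}=m_{Ia}(p_{Ia}-v_I).
\]
Both are at most $m_{Ia}$ in absolute value, and $|r_{Ia}-\rho_{Ia}|\le m_{Ia}|I|$. We call the cell
\begin{itemize}
    \item \emph{negligible} if $|I|=\delta$ or $m_{Ia}\le\delta/|\A|$;
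    \item \emph{biased} if it is not negligible and $|p_{Ia}-v_I|\ge|I|/\alpha$, in which case $r_{Ia}/\rho_{Ia}\in[1-\alpha,1+\alpha]$;
    \item \emph{flat} otherwise, in which case $|r_{Ia}|\le2m_{Ia}|I|/\alpha$.
\end{itemize}

\paragraph{The partition.} We work in rounds. Initially all dyadic intervals of width $\Delta_0$ are active. In each round, we sort the flat cells of the active intervals into lists. There is one list for each pattern $a$ and each mass range $(2^{-b-1},2^{-b}]$ with $0\le b<L$. Each list is ordered from left to right, and its first $H$ and last $H$ cells are called \emph{exposed}. An active interval that has an exposed cell is split, and its two halves are active in the next round. All other active intervals become \emph{final}.

Intervals of width $\delta$ have no flat cells, so there are at most $L$ rounds. Each round splits at most $2HL|\A|$ intervals. The final intervals partition $[0,1]$, and their number is at most
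\[
    B:=2/\alpha^2+2HL^2|\A|=O\bigl(|\A|L^3/\alpha^2\bigr).
\]

\paragraph{The target residuals.} For a final interval $I$, put $t_{Ia}=\rho_{Ia}$ if $(I,a)$ is negligible, and $t_{Ia}=r_{Ia}$ otherwise. Cells of width $\delta$ contribute at most $\delta$ to $\sum_{I,a}|t_{Ia}-r_{Ia}|$. Cells of mass at most $\delta/|\A|$ contribute at most $\sum_I\delta|I|=\delta$. Applying Lemma~\ref{lem:proximity} to each vector $t_I=(t_{Ia})_a$ gives $\theta_I\in[0,1]^{\A}$ with $\theta_I\circ t_I\in\K$ and
\begin{equation}\label{eq:shrink}
    \sum_{I,a}(1-\theta_{Ia})|t_{Ia}|\le\Gamma\bigl(B\cdot\cutMC(f)+2\delta\bigr)\le\Gamma B\cdot\cutMC(f)+2\alpha^2 .
\end{equation}
We now build a predictor $G$ in which, for each final $I$, the mass of pattern $a$ that is sent to $v_I$ has residual exactly $c\,\theta_{Ia}t_{Ia}$.

\paragraph{Negligible and biased cells supply themselves.} Each member of such a final cell is sent to $v_I$ with probability $q_{Ia}=c\,\theta_{Ia}t_{Ia}/\rho_{Ia}$, where $0/0=0$. This produces the required residual, and $0\le q_{Ia}\le c(1+\alpha)\le1-\alpha$.

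\paragraph{Flat cells borrow.} Let $(I,a)$ be a final flat cell. It was not exposed in the round in which $I$ was active. Its \emph{donor} $(I',a)$ is the cell $H$ places after it in its list if $r_{Ia}\ge0$, and $H$ places before it otherwise. The donor is flat, $|I'|=|I|$, and $|v_{I'}-v_I|\ge H|I|$. Thus $p_{I'a}-v_I$ is positive in the first case and negative in the second. Since $m_{I'a}\ge m_{Ia}/2$ and $H\ge2/\alpha$,
\[
    m_{I'a}\,|p_{I'a}-v_I|\ge\frac{m_{Ia}}2\Bigl(H-\frac1\alpha\Bigr)|I|\ge\frac{m_{Ia}H|I|}4 .
\]
Each member of the donor is sent to $v_I$ with probability
\[
    \frac{c\,\theta_{Ia}r_{Ia}}{m_{I'a}(p_{I'a}-v_I)}\in\Bigl[0,\frac8{\alpha H}\Bigr],
\]
which again produces the required residual.

\paragraph{$G$ is well defined and multicalibrated.} An individual belongs to at most one active cell in each round, and each cell is the donor of at most two cells. The total probability of being donated is therefore at most $16L/(\alpha H)\le\alpha$. So the probabilities assigned to any individual sum to at most $1$, and we treat them as mutually exclusive outcomes. With the remaining probability, $G$ outputs the mean label of the individual's final cell.

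A donor need not be final, but it is a union of final cells. Hence the law of $G$ depends only on the final cell. Since $c\,\theta_I\circ t_I\in\K$ for each final $I$, Lemma~\ref{lem:release} shows that $G$ is multicalibrated.

\paragraph{The cost.} Let $I$ be the final interval that contains $F$, so that $|F-v_I|\le\alpha^2$. We bound $\E|G-v_I|$ in three parts. Donations contribute at most $\alpha$. The released part of a flat cell contributes at most $m_{Ia}|I|/\alpha\le\alpha m_{Ia}$. The released part of any other cell contributes at most
\[
    (1-q_{Ia})|\rho_{Ia}|=|\rho_{Ia}|-c\,\theta_{Ia}|t_{Ia}|
    \le(\alpha^2+2\alpha)\,m_{Ia}+(1-\theta_{Ia})|t_{Ia}|.
\]
Summing over the final cells and using~\eqref{eq:shrink} gives
\[
    \E|F-G|\le3\alpha+4\alpha^2+\Gamma B\cdot\cutMC(f)\le4\alpha+\Gamma B\cdot\cutMC(f).\qedhere
\]
\end{proof}

\section{Proof of the Upper Bounds}\label{sec:upper}
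Each auditor evaluates one of the two proxies on the empirical distribution of $(A,F,Y)$.

\begin{lemma}\label{lem:estimate}
With probability at least $2/3$ over $n$ samples, the empirical values of $\smMC(f)$ and $\cutMC(f)$ are both within $24\sqrt{k/n}$ of the true values.
\end{lemma}

\begin{proof}
Let $S(v)$ be the empirical mean of $A\,(Y-F)\1{F\le v}$ minus its expectation, and let $D=\sup_v\|S(v)\|_*$. By John's theorem, $V$ has a Euclidean norm $|\cdot|$ with $|\mu|\le\|\mu\|_*\le\sqrt k\,|\mu|$. The vectors $\xi_i=A_i(Y_i-F_i)$ satisfy $|\xi_i|\le1$. By symmetrization with independent uniform signs $\sigma_i$,
\[
    \E D\le\frac{2\sqrt k}n\,\E\sup_v\Bigl|\sum_{i=1}^n\sigma_i\xi_i\1{F_i\le v}\Bigr| .
\]
Condition on the sample and sort it by $F_i$. The sums above are then partial sums of a martingale. By Doob's $L_2$ inequality, their maximum norm has expectation at most $2\sqrt n$. Thus $\E D\le4\sqrt{k/n}$, and $D\le12\sqrt{k/n}$ with probability at least $2/3$.

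The indicator of an interval is a difference of indicators of two half-lines, so the error in $\cutMC$ is at most $2D$. For admissible $w$, we have $w(F)=w(1)-\int_0^1w'(v)\1{F\le v}\,dv$. The error in estimating $\E[\langle w(F),A\rangle(Y-F)]$ therefore equals
\[
    \langle w(1),S(1)\rangle-\int_0^1\langle w'(v),S(v)\rangle\,dv,
\]
which is also at most $2D$ in absolute value.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\eta=\eps^2/(100\Gamma^2)$. By Theorem~\ref{thm:structure}, $\dMC(f)\le\eta$ implies $\smMC(f)\le2\eta$, while $\dMC(f)\ge\eps$ implies $\smMC(f)\ge4\eta$. By Lemma~\ref{lem:estimate}, comparing the empirical smooth error with $3\eta$ separates these cases with $O(k/\eta^2)$ samples.

For the second auditor, suppose first that $\dMC(f)=0$. Then $\smMC(f)=0$, so $\E[A\,(Y-F)\varphi(F)]=0$ for every Lipschitz $\varphi$. Lipschitz functions determine finite signed measures on $[0,1]$, so $\cutMC(f)=0$. If instead $\dMC(f)\ge\eps$, then Theorem~\ref{thm:structure} with $\alpha=\eps/8$ gives $\cutMC(f)\ge\eps/(2\Gamma B)$. The empirical cutoff error separates these cases with
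\[
    O\Bigl(\frac{k\Gamma^2B^2}{\eps^2}\Bigr)
    =O\Bigl(\frac{k\,|\A|^2\,\Gamma^2}{\eps^6}\log^6\frac{\Gamma|\A|}{\eps}\Bigr)
\]
samples. Finally, $\log\Gamma\le\poly(k)$ by Proposition~\ref{prop:values}.
\end{proof}

\section{Proof of the Lower Bounds}\label{sec:lower}
Fix a circuit $(a_1,\dots,a_s;z)$ that attains $\Lambda$, scaled so that $\|z\|_1=1$. The entries of $z$ are then rational. After reordering the patterns and possibly negating $z$, we may assume that
\[
    z_1=\gamma,\qquad z_2=-\gamma',\qquad 0<\gamma\le\gamma'\le1,\qquad\gamma\gamma'=1/\Lambda .
\]
Let $\X=\{1,\dots,s\}$ and $\tau(i)=a_i$. Give the points the weights
\[
    \omega_1=\gamma/\gamma',\qquad\omega_2=1,\qquad\omega_i=|z_i|\quad(i\ge3),
\]
and let $\Pr[X=i]=\omega_i/Z$, where $Z=\sum_i\omega_i\in[1,3]$. Note that $|z_i|\le\omega_i$ for all $i$.

\begin{lemma}\label{lem:rigid}
On this domain, if $p(1)=p(2)$, then the only multicalibrated predictor is $G=p(X)$. In particular, $\dMC(f)=\E|f(X)-p(X)|$ for every $f$.
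\end{lemma}

\begin{proof}
Let $G$ be multicalibrated. For a Borel set $E\subseteq[0,1]$, put $\nu_i(E)=\E[(p(i)-G)\1{X=i,\,G\in E}]$. Then $\sum_i\nu_i(E)\,a_i=0$, so the vector $(\nu_i(E))_i$ is a multiple of $z$.

If $E\subseteq[0,p(1)]$, then $\nu_1(E)$ and $\nu_2(E)$ are both nonnegative. If $E\subseteq(p(1),1]$, they are both nonpositive. Since $z_1>0>z_2$, the multiple is zero in either case. Thus every $\nu_i$ is the zero measure, which forces $G=p(i)$ almost surely on the event $X=i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Choose a rational $\beta\in[3\eps,4\eps]$, so that $\beta\le1/8$. Define two label functions by
\[
    p^{0}(i)=\frac12+\frac{\beta z_i}{\omega_i},
    \qquad
    p^{1}(i)=\begin{cases}\frac12-\beta\gamma',&i=1,\\ p^{0}(i),&i\ge2.\end{cases}
\]
Both take values in $[3/8,5/8]$. They differ only at point $1$, where $p^{0}(1)=1/2+\beta\gamma'$. Also, $p^{1}(1)=p^{1}(2)$.

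\paragraph{The sample size.} Let $f\equiv1/2$. Under $p^{0}$ the residual vector is $\beta z/Z$, so $\dMC(f)=0$. Under $p^{1}$, Lemma~\ref{lem:rigid} gives $\dMC(f)=\beta\|z\|_1/Z\ge\eps$. The Kullback--Leibler divergence between the two laws of $(X,Y)$ is at most their $\chi^2$ divergence, which is at most
\[
    \frac{\omega_1}{Z}\cdot\frac{(2\beta\gamma')^2}{(3/8)(5/8)}\le18\beta^2\gamma\gamma'=O(\eps^2/\Lambda).
\]
A $(0,\eps)$-auditor needs the two laws of its sample to be at total variation distance at least $1/3$. By Pinsker's inequality, $n=\Omega(\Lambda/\eps^2)$.

\paragraph{A cheap repair that uses the label.} For the second part, keep the labels $p^{1}$ and put $\xi=2\beta\gamma'\le1/4$. Let
\[
    f(1)=\frac12-\frac{\xi}{1-\xi},\qquad f(i)=\frac12\quad(i\ge2).
\]
Since $|f(1)-p^{1}(1)|\ge\xi/2=\beta\gamma'$, Lemma~\ref{lem:rigid} again gives $\dMC(f)\ge\beta/Z\ge\eps$.

Now consider a rule that is allowed to see $Y$. It moves a $\xi$ fraction of point $1$, consisting only of individuals with label $1$, to the value $1/2$. This is possible because $\xi\le p^{1}(1)$. The rest of point $1$ has mean label
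\[
    \frac{1/2-\xi/2-\xi}{1-\xi}=f(1),
\]
so its residual is zero. The moved part has residual $\omega_1\xi/(2Z)=\beta z_1/Z$, so the residual vector at $1/2$ is $\beta z/Z$. The output of the rule therefore satisfies the multicalibration equations. Its cost is
\begin{equation}\label{eq:cheap}
    \frac{\omega_1\xi}{Z}\cdot\frac{\xi}{1-\xi}\le\frac{16}3\beta^2\gamma\gamma'\le\frac{100\eps^2}{\Lambda}.
\end{equation}

\paragraph{Hiding the label in the features.} Let $M$ be an integer such that every $Mp^{1}(i)$ is an integer. Replace each point $i$ by $M$ equally likely copies, with the same pattern and the same prediction.

In the \emph{far} instance, every copy of $i$ has label mean $p^{1}(i)$. Any randomized predictor is then conditionally independent of $Y$ given $i$, so $\dMC(f)\ge\eps$ as before.

In a \emph{near} instance, a uniformly random set of $Mp^{1}(i)$ copies of $i$ always has label $1$, and the other copies always have label $0$. These sets are chosen independently for different $i$. The label is now a function of the features, so the rule above is a randomized predictor. By~\eqref{eq:cheap}, every near instance has $\dMC(f)\le100\eps^2/\Lambda$.

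All these instances share $\tau$, $f$ and the law of $X$. Fix a sample size $n$ and let $M\to\infty$. With probability at least $1-n^2/M$, the sampled copies are distinct. Given distinct copies, the labels in the far instance are independent Bernoulli variables. In a random near instance, they are drawn without replacement from urns of size $M$ with the same proportions. The total variation distance between the two laws of the sample therefore tends to zero. No auditor with $n$ samples can then accept every near instance and reject the far instance, each with probability at least $2/3$.
\end{proof}

\appendix

\section{Basic Facts about Circuit Imbalance}

\begin{proof}[Proof of Proposition~\ref{prop:values}]
A circuit with $s$ patterns has rank $s-1\le k$. Choose $s-1$ linearly independent rows of its matrix. By Cramer's rule, $z$ can be scaled so that each entry is, up to sign, a minor of order $s-1$ of these rows. These minors are nonzero integers, and Hadamard's inequality bounds their absolute values by $k^{k/2}$. This gives $\Gamma\le(k+1)k^{k/2}$.

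\paragraph{Part (a).} Under total unimodularity, all these minors are $\pm1$, so $\Gamma\le k+1$. Two attributes give the incidence matrix of a bipartite graph, and intervals give a matrix with consecutive ones in each row. Both are standard examples of totally unimodular matrices.

\paragraph{Part (b).} Let $r=\lfloor d/2\rfloor$. Take points $t_i,s_i,x_i,y_i,w_i$ for $i=1,\dots,r$, and partition them in three ways:
\begin{itemize}
    \item into the classes $\{t_i,s_i\}$ and $\{x_i,y_i,w_i\}$;
    \item into the classes $\{s_i,x_i\}$, the classes $\{w_i,t_{i+1}\}$ for $i<r$, and one class for the remaining points;
    \item into the classes $\{s_i,y_i\}$, and one class for the remaining points.
\end{itemize}
Each partition has at most $2r\le d$ classes. A dependency among the resulting patterns is a vector $z$ that sums to zero on every class. The explicitly listed classes force
\[
    z(x_i)=z(y_i)=-z(s_i)=z(t_i),\qquad z(w_i)=-2z(t_i),\qquad z(t_{i+1})=2z(t_i).
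\]
Conversely, any such vector has total sum zero by the first partition, so it also sums to zero on the two remaining classes. The patterns thus form a circuit with $|z(w_r)|=2^r|z(t_1)|$.

\paragraph{Part (c).} Alon and V\~u~\cite{AV97} showed that, for every $n$, there is an invertible matrix $M\in\{0,1\}^{n\times n}$ whose inverse has an entry of absolute value $R\ge n^{n/2}2^{-O(n)}$. Take $n=k-1$, and suppose that this entry lies in column $i$ of $M^{-1}$. The identity $e_i=M(M^{-1}e_i)$ gives a circuit consisting of $e_i$ and some columns of $M$. In it, $e_i$ has coefficient $1$, and some column has a coefficient of absolute value $R$.

Add a $k$-th coordinate, equal to $1$ for this copy of $e_i$ and to $0$ for the columns. Then append the pattern $e_k$ with coefficient $-1$. The result is a circuit in $\{0,1\}^k\setminus\{0\}$ with $z_+,z_-\le1$ and $\|z\|_1\ge R$. Hence $\Lambda\ge R^2\ge k^k2^{-O(k)}$.
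\end{proof}

\section{Deterministic Predictors}\label{app:det}
The \emph{deterministic distance} is defined like $\dMC(f)$, with $G$ required to be a function of $X$. It is never smaller than $\dMC(f)$.

\subsection{Atomless Features}
We use the theorem of Dvoretzky, Wald and Wolfowitz~\cite{DWW51}. Given finitely many finite atomless measures $\nu_i$, and finitely many nonnegative measurable functions $q_v$ that sum to $1$, it provides a measurable partition $(E_v)$ with $\nu_i(E_v)=\int q_v\,d\nu_i$ for all $i$ and $v$.

Suppose that the law of $X$ is atomless. The predictors constructed for Theorem~\ref{thm:structure} take finitely many values $v$. For such a predictor, apply the theorem with $q_v(x)=\Pr[G=v\mid X=x]$. Use the measures whose densities with respect to the law of $X$ are $\1{\tau(x)=a}$, $p(x)\1{\tau(x)=a}$ and $|f(x)-v|$, for all $a$ and $v$. The deterministic predictor that equals $v$ on $E_v$ has the same residuals and the same cost as $G$. Thus Theorem~\ref{thm:structure} holds for the deterministic distance, and Theorem~\ref{thm:upper} follows as before.

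For Theorem~\ref{thm:lower}, append to the features an independent uniform variable in $[0,1]$. The new instances are atomless. Their deterministic predictors realize exactly the randomized predictors of the old instances, and the new coordinate tells an auditor nothing.

\subsection{Hardness on Finite Domains}
The following reduction is from Subset Sum, as is the hardness result for integral fair risk scores in~\cite{KMR17}.

\begin{proposition}\label{prop:np}
Fix $\eta\in(0,1/4)$. For explicit finite instances with two groups, it is NP-hard to distinguish a deterministic distance of at most $\eta$ from one of at least $1/4$.
\end{proposition}

\begin{proof}
Take positive integers $b_1,\dots,b_n$ with sum $S$, and a target $t\in\{1,\dots,S\}$. Put $W=S(\lceil1/\eta\rceil+1)$. Create the following points:
\begin{itemize}
    \item $x$, in both groups, with label $1$ and weight $W$;
    \item $y$, in the second group only, with label $0$ and weight $W$;
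    \item $u_0,u_1,\dots,u_n$, in the first group only, with label $0$ and weights $W-t,\,b_1,\dots,b_n$.
\end{itemize}
Probabilities are proportional to the weights, whose total lies in $[3W,4W]$. Let $f\equiv1/2$.

If some subset of the $b_i$ sums to $t$, move the points $u_i$ with $i\ge1$ outside that subset to the value $0$. The result is multicalibrated, and the cost is at most $S/(6W)\le\eta$.

Suppose that no subset sums to $t$, and let $g$ be deterministic and multicalibrated. If $g(x)=g(y)$, the second group forces this value to be $1/2$. The first group then requires the points $u_i$ with this value to have total weight $W$. Since $S<W$, they include $u_0$, and the others have total weight $t$, a contradiction. So $g(x)\ne g(y)$, and the second group forces $g(x)=1$ and $g(y)=0$. The cost is at least $1/4$.
\end{proof}

\end{document}
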